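\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\F}{{\bf F}}

\title{Explicit $\Lambda(p)$ Sets of Nearly Maximal Size from Algebraic Codes and Expander Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of frequencies has $\Lambda(p)$ constant at most $K$ if $\|f\|_p\le K\|f\|_2$ for every function $f$ with spectrum in this set. In 1989 J. Bourgain proved that, for every $p>2$, a random set of $N^{2/p}$ frequencies in a group of order $N$ has a bounded $\Lambda(p)$ constant. This size is maximal. To our knowledge, explicit sets with this exponent have been known only for even integers $p$, and no explicit sets of size $N^{1/2+c}$ were known to have a bounded constant for any $p>2$. For all fixed $p>2$ and $\epsilon>0$ we construct sets of at least $N^{2/p-\epsilon}$ frequencies in $\Z/N$, and in $\F_2^d$ with $N=2^d$, whose $\Lambda(p)$ constants are bounded in terms of $p$ and $\epsilon$ only. Their elements are computed deterministically in time polynomial in $\log N$. The main tool is a local-to-global theorem. If the coordinates of a linear code of positive relative distance are the edges of a good enough expander, then a subset of the code is $\Lambda(p)$ as soon as its projections at the vertices are $\Lambda(p_1)$ for some $p_1>p$. As an application we get explicit partial Fourier and Hadamard matrices with at most $N-N^{1-\epsilon}$ rows which satisfy the restricted isometry property of order proportional to $N$. Our method does not reach the endpoint size $N^{2/p}$.
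\end{abstract}

\section{Introduction}

In compressed sensing a vector ${\bf x}$ with $N$ coordinates, at most $k$ of them non-zero, is to be recovered from ${\bf \Phi}{\bf x}$, where ${\bf \Phi}$ has $m<N$ rows. The matrix satisfies the restricted isometry property (RIP) of order $k$ with constant $\delta_k$ if $(1-\delta_k)\|{\bf x}\|^2\le\|{\bf \Phi}{\bf x}\|^2\le(1+\delta_k)\|{\bf x}\|^2$ for all such vectors. A basic example is a random set of rows of a Fourier matrix (\cite{CT,RV}). It has proved difficult to choose rows explicitly so that they behave like random ones.\\

This difficulty is older than compressed sensing. Let $\Gamma$ be an abelian group of order $N$. We regard its elements as characters of the dual group $G$, and we take means and $L^p$ norms on $G$ with respect to the uniform probability measure. For $p>2$ and $S\subset\Gamma$, the $\Lambda(p)$ constant $K_p(S)$ is the least $K$ such that
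$$
\Big\|\sum_{\xi\in S}a_\xi\,\xi\Big\|_p\le K\Big(\sum_{\xi\in S}|a_\xi|^2\Big)^{1/2}
$$
for all complex $a_\xi$. With $1/p+1/p'=1$, duality gives
\begin{equation}\label{dual}
K_p(S)^2=\sup_{\|w\|_{p'}\le1}\ \sum_{\xi\in S}|\hat w(\xi)|^2 .
\end{equation}
Thus $K_p(S)$ controls how much of the energy of a sparse signal can lie on the frequencies in $S$. We always have $|S|\le K_p(S)^2N^{2/p}$.\\

For an even integer $p=2j$, sets of size about $N^{2/p}$ with a bounded constant come from algebraic curves over finite fields. On the curve $(c,c^2,\dots,c^j)$ a sum of $j$ points determines these points, and $\|f\|_{2j}$ is estimated by expanding $f^j$ (W. Rudin \cite{Rudin}, see also \cite{BC}). For other $p$ there is no such expansion. The existence of the corresponding sets was the $\Lambda(p)$ problem, which J. Bourgain \cite{Bourgain} solved by a random choice. M. Talagrand \cite{Talagrand} gave a second probabilistic proof. We refer to \cite{Survey} for a survey.\\

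As far as we know, the largest explicit sets with a bounded constant have been those for the next even integer, of size about $N^{1/\lceil p/2\rceil}$. In particular they stop at $\sqrt N$ in the whole range $2<p<4$. Larger structured sets are known if the constant is allowed to grow like $N^\epsilon$. Examples are lattice points on paraboloids (\cite{BD}) and Cantor sets whose digits lie in a small $\Lambda(p)$ set (\cite{LW}). For a Cantor set the growth is real, since the constant is exponential in the number of digits.\\

Explicit RIP matrices meet a similar square-root bottleneck. R. DeVore \cite{DeVore} constructed matrices of small coherence from polynomials. This was extended to algebraic curves in \cite{LG}, and by H. Chen \cite{Chen} to higher dimensional varieties, including powers of curves with many points. Coherence certifies only the order $O(\sqrt m)$ when $N\ge2m$. Bourgain et al \cite{BDFKK} passed this order, and C. K\"ummerle and D. G. Mixon \cite{KM} recently reached $m^{2/3-o(1)}$ with $m/N\to0$. Our starting point is the proposal of \cite{Chen} that one should leave curves for higher dimensional objects. We follow it for the $\Lambda(p)$ problem. Our sets lie in a high power of a small set, and are cut out by a code on a curve together with local conditions on an expander graph.\\

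We call a family of sets $S\subset\Gamma$ {\em explicit} if a deterministic algorithm decides membership in $S$, and computes $|S|$ and the $i$-th element of $S$ in some fixed numbering, in time polynomial in $\log N$. The main result of this paper is the following.\\

{\bf Theorem 1.1.} {\em Fix $p>2$ and $\epsilon>0$. There is a constant $K=K(p,\epsilon)$ such that the groups $\Gamma=\Z/N$, and the groups $\Gamma=\F_2^d$ of order $N=2^d$, contain explicit sets $S$ with
$$
|S|\ge N^{2/p-\epsilon},\qquad K_p(S)\le K .
$$
The algorithm and its polynomial time bound depend on $p$ and $\epsilon$.}\\

For $\F_2^d$ the construction uses one finite table which does not depend on $d$. For $\Z/N$ it uses a table of size $(\log\log\log N)^{O(1)}$. The algorithm finds the table by exhaustive search. The constant $K$ of our construction is unbounded as $\epsilon\to0$, so we do not recover Bourgain's size $N^{2/p}$ (see Remark 5.1).\\

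The new ingredient is Theorem 2.1, which passes from local to global reverse H\"older inequalities with a constant independent of the dimension. Local conditions on the vertices of an expander are those of expander codes (\cite{SS}). The closest earlier result that we know is due to B. Hemenway and M. Wootters \cite{HW}, who proved that list recoverability passes from the inner code to an expander code of high rate. Theorem 2.2 may be regarded as an analytic counterpart of their theorem, with a different proof. Our proof is guided by the Choquet--Deny principle that positive eigenfunctions of a random walk on an abelian group are mixtures of exponentials, and it uses a symmetrization like that in Boltzmann's $H$-theorem. The existence of the small table is due to Bourgain and Talagrand.\\

Section 2 contains the constructions. In Section 3 we prove Theorem 1.1 and give $\Lambda(p)$ sets of integers and Euclidean subspaces of $\ell_p^N$. Section 4 gives RIP matrices of linear order, and Section 5 shows in which sense the sizes are optimal.

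\section{$\Lambda(p)$ sets from codes on expander graphs}

A colouring of a set of characters is called a {\em $(p,K)$-colouring} if every colour class $S$ satisfies $K_p(S)\le K$. Construction A colours a small product set by exhaustive search. Construction B extends this colouring to products of arbitrary length. Construction C turns a colouring into one large set and moves it into a cyclic group.

\subsection{Construction A}

We begin with a standard fact.\\

{\bf Lemma 2.1.} {\em Let $S\subset\Gamma_1\times\Gamma_2$. Suppose that the projection of $S$ to $\Gamma_2$ has $\Lambda(p)$ constant at most $K_2$, and that each fibre of this projection, as a subset of $\Gamma_1$, has $\Lambda(p)$ constant at most $K_1$. Then $K_p(S)\le K_1K_2$.}\\

{\bf Proof.} Write $f(x,y)=\sum_\zeta f_\zeta(x)\zeta(y)$. Integrating first in $y$, we get
$$
\|f\|_p^2\le K_2^2\Big\|\sum_\zeta|f_\zeta|^2\Big\|_{p/2}\le K_2^2\sum_\zeta\|f_\zeta\|_p^2\le K_1^2K_2^2\|f\|_2^2 .\qquad\Box
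$$

The next lemma is a form of Talagrand's theorem on random restrictions (\cite{Talagrand}). We include a proof, in which a standard greedy approximation takes the place of majorizing measures.\\

{\bf Lemma 2.2.} {\em Let $p>2$, $0<\gamma<1$ and $M\ge2$. Let $S\subset\Gamma$ be non-empty, with $|S|\le M$ and $K_p(S)^2\le\kappa$. For every integer $L\ge\kappa M^\gamma$, the set $S$ has a $(p,38\sqrt{p/\gamma})$-colouring with at most $L$ colours.}\\

{\bf Proof.} We may assume $L\le M$, since otherwise the classes can be single points. Put $F^*=\|F\|_p^{2-p}|F|^{p-2}F$ and $0^*=0$. We use the smoothness inequality of $L^p$,
\begin{equation}\label{smooth}
\|F+H\|_p^2\le\|F\|_p^2+2\,{\rm Re}\langle F^*,H\rangle+(p-1)\|H\|_p^2 .
\end{equation}

Fix $w$ with $\|w\|_{p'}\le1$. The quantity $\Psi(F)=2\,{\rm Re}\langle w,F\rangle-\|F\|_p^2$ is at most $1$. Starting from $F=0$, we go through stages $j=1,2,\dots$. In stage $j$, as long as there are $\xi\in S$ and $\omega\in\{\pm1,\pm i\}$ with ${\rm Re}\langle w-F^*,\omega\xi\rangle\ge2^{-j}$, we replace $F$ by $F+2^{-j}\omega\xi/p$. By (\ref{smooth}) this step increases $\Psi$ by at least $4^{-j}/p$. So the number $k_j$ of steps in stage $j$ is finite, and $\sum_j4^{-j}k_j\le p$.\\

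At the end of stage $j$ we have $|\hat w-\widehat{F^*}|<2\cdot2^{-j}$ on $S$. Let $A_j$ be the set of $\xi\in S$ with $|\widehat{F^*}(\xi)|\ge3\cdot2^{-j}$ at this moment. Then
\begin{equation}\label{sandwich}
\{\xi\in S:|\hat w(\xi)|\ge5\cdot2^{-j}\}\subset A_j\subset\{\xi\in S:|\hat w(\xi)|\ge2^{-j}\}.
\end{equation}
We record each step $(\xi,\omega)$ and each end of a stage by one letter. The set $A_j$ is determined, without reference to $w$, by a word of length $\ell_j=\sum_{i\le j}(k_i+1)$ in an alphabet of at most $4M+1$ letters. Using (\ref{dual}) and (\ref{sandwich}) for the second inequality, we have
\begin{equation}\label{sums}
\sum_j4^{-j}\ell_j\le\frac43\Big(p+\frac13\Big)\le2p,\qquad \sum_j4^{-j}|A_j|\le\frac43\kappa .
\end{equation}

Now colour $S$ uniformly at random. Let $A$ be the set determined by a word of length $\ell$, and put $s=\lceil e|A|/\kappa+6\ell/\gamma\rceil$. The probability that some colour occurs at least $s$ times in $A$ is at most
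$$
L\Big(\frac{e|A|}{sL}\Big)^s\le M^{1-\gamma s}\le M^{-5\ell}.
$$
Since $\sum_{\ell\ge1}(4M+1)^\ell M^{-5\ell}<1$, there is a colouring for which this happens for no word. Let $I$ be one of its classes. As $|\hat w|\le1$, the first inclusion in (\ref{sandwich}) shows that each $\xi\in S$ with $\hat w(\xi)\ne0$ lies in some $A_j$ with $|\hat w(\xi)|<10\cdot2^{-j}$. By (\ref{sums}),
$$
\sum_{\xi\in I}|\hat w(\xi)|^2\le100\sum_j4^{-j}|A_j\cap I|\le100\Big(\frac{4e}3+\frac{12p}\gamma\Big)\le\frac{1400p}\gamma .
$$
This holds for every $w$, and (\ref{dual}) finishes the proof. $\Box$\\

{\bf Proposition 2.1.} {\em Let $p>2$ and $0<\eta<1$ be rational. There are constants $C$ and $q_0$, depending only on $p$ and $\eta$, with the following property. For every abelian group $\Gamma$ of order $q\ge q_0$ and every $r\ge1$, there are a set $\Omega\subset\Gamma$ with $|\Omega|\ge q^{2/p-\eta}$ and a $(p,C)$-colouring of $\Omega^r$ with at most $q^{\eta r}$ colours. They can be found deterministically in time $\exp(q^{O(r)})$.}\\

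{\bf Proof.} Put $\gamma=\eta/2$ and $C=40\sqrt{p/\gamma}$, and suppose $q^\gamma\ge2C^2$. Since $\|f\|_\infty\le\sqrt q\,\|f\|_2$, we have $K_p(\Gamma)^2\le q^{1-2/p}$. Lemma 2.2 gives a $(p,C)$-colouring of $\Gamma$ with $\lceil q^{1-2/p+\gamma}\rceil$ colours. Its largest class $\Omega$ has at least $q^{2/p-\eta}$ elements. By Lemma 2.1, $K_p(\Omega^r)\le C^r$. Lemma 2.2 with $M=q^r$ gives a $(p,C)$-colouring of $\Omega^r$ with $\lceil C^{2r}q^{\gamma r}\rceil\le q^{\eta r}$ colours.\\

To find the two colourings we try all of them. We compute the constant of each class to within $1$ on a net of coefficient vectors, and accept if all computed values are at most $39\sqrt{p/\gamma}$. $\Box$\\

It will be essential that $C$ does not depend on $r$.

\subsection{Construction B}

Let $X$ be an $r$-regular bipartite multigraph with $n$ edges. We call $X$ a {\em $\lambda$-expander} if, for all real functions $\alpha$ on the left vertices and $\beta$ on the right vertices,
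\begin{equation}\label{mix}
\big|\E_{e=(u,v)}\,\alpha(u)\beta(v)-\E\alpha\,\E\beta\big|\le\lambda\,(\E\alpha^2)^{1/2}(\E\beta^2)^{1/2}.
\end{equation}
For every $\lambda>0$ there is a degree $r$ such that $\lambda$-expanders with $n=rt^2$ edges can be constructed in time polynomial in $n$, for all $t\ge1$. One takes the bipartite double cover of a fixed power of the Margulis--Gabber--Galil graph on $(\Z/t)^2$ (\cite{HLW}, Section 8).\\

Let $\Gamma$ be a finite abelian group with dual $G$. We index the coordinates of $\Gamma^n$ and $G^n$ by the edges of $X$. For an edge $e$ let $V_e\subset G^n$ be the subgroup of vectors supported on $e$. For a vertex $u$ let $V_u$ be the subgroup of vectors supported on the edges at $u$. Let $P_e$ and $P_u$ be the operators which average a function over the cosets of $V_e$ and $V_u$. They are commuting orthogonal projections. If $e=(u,v)$, then $V_e\subset V_u\cap V_v$.\\

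A {\em code of relative distance $\delta$} is a subgroup ${\cal C}\subset\Gamma^n$ whose non-zero elements have at least $\delta n$ non-zero coordinates. Its annihilator in $G^n$ is denoted by ${\cal C}^\perp$.\\

{\bf Theorem 2.1.} {\em For all $s>2$, $D\ge1$ and $\delta>0$ there are $\lambda>0$ and $K_0$, depending only on $s,D,\delta$, with the following property. Let $X$ be a $\lambda$-expander and let ${\cal C}\subset\Gamma^n$ be a code of relative distance $\delta$. Suppose that $h\ge0$ is a function on $G^n$ which is invariant under ${\cal C}^\perp$, and that
\begin{equation}\label{rh}
(P_uh^s)^{1/s}\le D\,P_uh
\end{equation}
pointwise, for every vertex $u$ on either side of $X$. Then $\|h\|_2\le K_0\|h\|_1$.}\\

{\bf Proof.} Let ${\cal H}$ be the set of all functions satisfying these hypotheses. It contains the positive constants and is closed under translations. By Minkowski's inequality it is closed under positive linear combinations. Put $\theta=(s-2)/(s-1)$, choose $\lambda>0$ with
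\begin{equation}\label{lambda}
4D^4(8\sqrt\lambda)^\theta\le\delta/2,
\end{equation}
and put $J=\lceil\lambda^{-2}\rceil$. Let $h_0\in{\cal H}$. We prove that $\|h_0\|_2\le\sqrt2D^{2J}\,\E h_0$. By adding a constant which then tends to zero, we may assume $h_0>0$.\\

{\em Step 1. An approximate eigenfunction.} Let $T$ be the mean of the operators $P_v$ over the right vertices $v$. It is a positive semidefinite contraction which preserves ${\cal H}$ and preserves means. Put $\mu_i=\langle T^ih_0,h_0\rangle$ and $\sigma_i=\mu_{i+1}/\mu_i$. From (\ref{rh}) we get $\|h_0\|_2\le D\|P_vh_0\|_2$, so $\sigma_0\ge D^{-2}$. By the Cauchy--Schwarz inequality,
$$
D^{-2}\le\sigma_0\le\sigma_1\le\cdots\le1 .
$$
Hence $\sigma_{2j+1}-\sigma_{2j}\le\lambda^2$ for some $0\le j<J$. Put $h=T^jh_0/\|T^jh_0\|_2$ and $\rho=\sigma_{2j}$. Then $h\in{\cal H}$, $h>0$, $\|h\|_2=1$, and
\begin{equation}\label{eigen}
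\|Th-\rho h\|_2^2=\sigma_{2j}(\sigma_{2j+1}-\sigma_{2j})\le\lambda^2 .
\end{equation}
Also $\|T^jh_0\|_2^2=\mu_{2j}\ge D^{-4J}\|h_0\|_2^2$. So it is enough to prove that $(\E h)^2\ge1/2$.\\

{\em Step 2. An identity for $2\times2$ minors.} Fix an edge $e=(u,v)$, with $u$ on the left. Let $x\in G^n$, $a\in V_u$ and $b\in V_v$ be independent and uniform. Put
$$
h_{00}=h(x),\quad h_{10}=h(x+a),\quad h_{01}=h(x+b),\quad h_{11}=h(x+a+b),
$$
$$
W=h_{00}h_{11}-h_{10}h_{01},\qquad \Delta_e=\E\,\frac{W^2}{(h_{00}+h_{10})(h_{01}+h_{11})}.
$$
Let $\phi(y,z)=(y-z)/(y+z)$. We have
$$
\phi(h_{00},h_{10})+\phi(h_{11},h_{01})=\frac{2W}{(h_{00}+h_{10})(h_{01}+h_{11})}.
$$
We multiply by $W$ and use that $\phi$ is antisymmetric. This gives
\begin{align*}
2\Delta_e=\E\big[\,&h_{00}h_{11}\phi(h_{00},h_{10})+h_{00}h_{11}\phi(h_{11},h_{01})\\
&+h_{10}h_{01}\phi(h_{10},h_{00})+h_{10}h_{01}\phi(h_{01},h_{11})\,\big].
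\end{align*}
The substitutions $(x,a,b)\mapsto(x+a,-a,b)$ and $(x,a,b)\mapsto(x+b,a,-b)$ preserve the distribution. They flip the first and the second index respectively, so the four terms have the same mean. Using the third term, we obtain
\begin{equation}\label{identity}
\Delta_e=2\langle A_u,P_vh\rangle,\quad\mbox{where}\quad A_u(x)=\E_{a\in V_u}\,h(x+a)\,\phi\big(h(x+a),h(x)\big).
\end{equation}

The function $A_u$ does not depend on $v$. Since $|\phi|\le1$, we have $|A_u|\le P_uh$, and so $\|A_u\|_2\le1$. Moreover
$$
\langle A_u,h\rangle=\E\,h_{00}h_{10}\,\phi(h_{10},h_{00})=0,
$$
because flipping the first index changes the sign. Let $A$ be the mean of the $A_u$ over the left vertices. We apply (\ref{mix}) to $A_u(x)$ and $P_vh(x)$ for each $x$, and average over $x$ with the Cauchy--Schwarz inequality. Together with (\ref{eigen}) and (\ref{identity}) this gives
\begin{equation}\label{small}
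\E_e\Delta_e\le2\langle A,Th\rangle+2\lambda=2\langle A,Th-\rho h\rangle+2\lambda\le4\lambda .
\end{equation}

{\em Step 3. Small minors force invariance along the edge.} Again fix $e=(u,v)$, and put $g=P_uP_vh$ and $z_e=|h-P_eh|$. By the Cauchy--Schwarz inequality, $\E|W|\le2\Delta_e^{1/2}$. The mean of $W$ over $a$ and $b$ is the function $hg-(P_uh)(P_vh)$, so this function has $L^1$ norm at most $2\Delta_e^{1/2}$. The functions $g$, $P_uh$ and $P_vh$ are all invariant under $V_e$. Applying $1-P_e$, we get
\begin{equation}\label{low}
\E\,gz_e\le4\Delta_e^{1/2}.
\end{equation}
On the other hand, (\ref{rh}) for $h$ at $v$ and then for $P_vh\in{\cal H}$ at $u$ gives $P_uP_vh^s\le D^{2s}g^s$. By Jensen's inequality the same bound holds with $P_eh$ in place of $h$. Hence $P_uP_vz_e^s\le(2D^2)^sg^s$. Since $g$ is invariant under $V_u+V_v$,
\begin{equation}\label{high}
\E\,g^{2-s}z_e^s\le(2D^2)^s\,\E g^2\le(2D^2)^s .
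\end{equation}
Now $z_e^2=(gz_e)^\theta(g^{2-s}z_e^s)^{1-\theta}$, and $s(1-\theta)\le2$. We apply H\"older's inequality jointly in $e$ and $x$. By (\ref{small}), (\ref{low}), (\ref{high}) and (\ref{lambda}),
$$
\E_e\|h-P_eh\|_2^2\le(8\sqrt\lambda)^\theta\cdot4D^4\le\delta/2 .
$$

{\em Step 4. The distance of the code.} The Fourier transform of $h$ is supported on ${\cal C}$. Let ${\rm wt}(\xi)$ be the number of non-zero coordinates of $\xi$. Then
$$
\E_e\|h-P_eh\|_2^2=\sum_{\xi\in{\cal C}}\frac{{\rm wt}(\xi)}n|\hat h(\xi)|^2\ge\delta\big(1-(\E h)^2\big).
$$
Comparing with Step 3, we get $(\E h)^2\ge1/2$. $\Box$\\

For $\xi\in\Gamma^n$ and a vertex $u$, let $\xi|_u\in\Gamma^r$ be the list of the coordinates of $\xi$ on the edges at $u$, in a fixed order.\\

{\bf Theorem 2.2.} {\em For all $p_1>p>2$, $C\ge1$ and $\delta>0$ there are $\lambda>0$ and $K$, depending only on $p,p_1,C,\delta$, with the following property. Let $X$ be a $\lambda$-expander. Suppose that $S\subset\Gamma^n$ lies in one coset of a code of relative distance $\delta$, and that $K_{p_1}(\{\xi|_u:\xi\in S\})\le C$ for every vertex $u$. Then $K_p(S)\le K$.}\\

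{\bf Proof.} Let $f$ have spectrum in $S$, and put $h=|f|^{p/2}$. Translation by an element of ${\cal C}^\perp$ multiplies $f$ by a constant of modulus one, so $h$ is invariant under ${\cal C}^\perp$.\\

The restriction of $f$ to a coset of $V_u$ has spectrum in $\{\xi|_u:\xi\in S\}$. So $\|f\|_{p_1}\le C\|f\|_2$ on this coset. By H\"older's inequality $\|f\|_2\le\|f\|_1^\tau\|f\|_{p_1}^{1-\tau}$ with $\tau=(p_1-2)/(2p_1-2)$. Thus on the coset
$$
\|f\|_{p_1}\le C^{1/\tau}\|f\|_1\le C^{1/\tau}\|f\|_{p/2}.
$$
This is (\ref{rh}) with $s=2p_1/p$ and $D=C^{p/(2\tau)}$.\\

Theorem 2.1 now gives $\|f\|_p\le K_0^{2/p}\|f\|_{p/2}$ on all of $G^n$. If $p\le4$ we are done. If $p>4$ we use $\|f\|_{p/2}\le\|f\|_2^{\nu}\|f\|_p^{1-\nu}$ with $\nu=2/(p-2)$, and get $\|f\|_p\le K_0^{2/(p\nu)}\|f\|_2$. $\Box$\\

Construction B is as follows. Let $\Omega\subset\Gamma$, let $c_0$ be a $(p_1,C)$-colouring of $\Omega^r$, and let ${\cal C}\subset\Gamma^n$ be a code of relative distance $\delta$. The colour of $\xi\in\Omega^n$ is the list of the $2n/r$ values $c_0(\xi|_u)$, together with the coset $\xi+{\cal C}$. Every colour class satisfies the hypotheses of Theorem 2.2. Counting the colours, we have the following result.\\

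{\bf Proposition 2.2.} {\em Let $\lambda$ and $K$ be as in Theorem 2.2, let $X$ be a $\lambda$-expander of degree $r$, and put $q=|\Gamma|$. If $c_0$ has at most $q^{\eta r}$ colours and ${\cal C}$ has index at most $q^{\eta n}$, then Construction B is a $(p,K)$-colouring of $\Omega^n$ with at most $q^{3\eta n}$ colours.}\\

{\bf Remark 2.1.} The parameters will be chosen in the order $C$, $\lambda$, $r$, $c_0$. This is possible because the constant in Proposition 2.1 does not depend on $r$, and the constants in Theorem 2.2 do not depend on $r$ or $\Gamma$.

\subsection{Construction C}

The largest class of a colouring with few colours is a large $\Lambda(p)$ set, but it may take too long to find it. Instead we keep all the classes and separate them by the points of a curve.\\

Put $j=\lceil p/2\rceil$, and suppose that there are $L$ colours. We use one of two classical curves.\\

1) If $2^l>L$, label the colours by non-zero elements of $\F_{2^l}$ and put $\psi(c)=(c,c^3,\dots,c^{2j-1})\in\F_2^{jl}$. By the BCH bound any $2j$ of these points are linearly independent. So the corresponding characters have the same joint moments of order $2j$ as independent signs, and their $\Lambda(2j)$ constant is at most $\sqrt{2j}$.\\

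2) Label the colours by $0,\dots,L-1$ and put $\psi(c)=(c,c^2,\dots,c^j)\in(\Z/jL^j)^j$. No reduction occurs in a sum of $j$ such points. By Newton's identities the sum determines the points up to order. Hence $\|f^j\|_2^2\le j!\,\|f\|_2^{2j}$ for $f$ with spectrum on the curve, and the $\Lambda(2j)$ constant is at most $\sqrt j$.\\

Lemma 2.1 gives the following result.\\

{\bf Proposition 2.3.} {\em If $c$ is a $(p,K)$-colouring of a set $Y$, then for either curve the set $\{(\xi,\psi(c(\xi))):\xi\in Y\}$ has $|Y|$ elements and $\Lambda(p)$ constant at most $\sqrt{2j}\,K$.}\\

To pass to cyclic groups we write coordinates as digits, leaving room between them. This is a form of the usual transference for lacunary sequences. Let $\Gamma=\Z/q_1\times\cdots\times\Z/q_n$, represent the $i$-th coordinate by an integer $0\le\xi_i<q_i$, and put $Q_i=13nq_i$. Divide the coordinates into $R$ consecutive blocks, and suppose that the product of the $Q_i$ over each block is at most $N$. The {\em digit map} $\iota:\Gamma\to(\Z/N)^R$ sends each block $(\xi_a,\dots,\xi_b)$ to $\sum_{i=a}^b\xi_iQ_a\cdots Q_{i-1}$. It is injective.\\

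{\bf Lemma 2.3.} {\em For every $S\subset\Gamma$ we have $K_p(\iota S)\le2K_p(S)$.}\\

{\bf Proof.} Let $x$ be a point of the dual of $\Gamma$, so that $\xi(x)=\exp(2\pi\sqrt{-1}\sum_i\xi_ix_i/q_i)$ with $0\le x_i<q_i$. For a block with indices $a,\dots,b$, consider the half-open interval of length $(Q_a\cdots Q_b)^{-1}$ with left endpoint
$$
\sum_{i=a}^b\frac{\lfloor Q_ix_i/q_i\rfloor}{Q_a\cdots Q_i}.
$$
It contains a multiple $y$ of $1/N$. For each $i$ in the block, $Q_a\cdots Q_{i-1}y$ differs from $x_i/q_i$ modulo $1$ by less than $1/Q_i$. Doing this for all blocks, we get a point $x'$ of the dual of $(\Z/N)^R$ with
$$
|(\iota\xi)(x')-\xi(x)|\le2\pi\sum_iq_i/Q_i<1/2\qquad\mbox{for all }\xi\in\Gamma .
$$

Let $f=\sum_{\xi\in S}a_\xi\,\iota\xi$ with $\sum|a_\xi|^2=1$, and put $f_x=\sum_{\xi\in S}a_\xi\xi(x)\,\iota\xi$. The difference $f(\cdot+x')-f_x$ has spectrum in $\iota S$ and $L^2$ norm at most $1/2$. Hence $\|f\|_p\le\|f_x\|_p+K_p(\iota S)/2$ for every $x$. Integrating first in $x$, we see that $\E_x\|f_x\|_p^p\le K_p(S)^p$. Therefore $K_p(\iota S)\le K_p(S)+K_p(\iota S)/2$. $\Box$

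\section{Examples}

Examples 3.1 and 3.2 prove Theorem 1.1. We may assume that $\epsilon<2/p$ and, after increasing $p$ and decreasing $\epsilon$ slightly, that both are rational. We may also assume that $N$ is large, since for bounded $N$ we can take $S=\Gamma$. All auxiliary exponents below are rational, and $j=\lceil p/2\rceil$.\\

{\bf 3.1. Walsh characters from algebraic geometry codes.} Let $\eta>0$ be small. We need binary linear codes of every large length $n$, with codimension at most $\eta n$ and relative distance $\delta=\delta(\eta)>0$. Any good explicit family of high rate will do. For example, over a large field $\F_{4^a}$ the Garcia--Stichtenoth curves give, in polynomial time, codes of rate at least $1-\eta/2$ and relative distance at least $\eta/4$, for a sequence of lengths with bounded ratios (\cite{GS,Shum}). Read them as binary codes, and take the longest one of binary length $n_0\le\eta n/2$. The direct sum of $\lfloor n/n_0\rfloor$ copies of it, padded with zero coordinates, is a code ${\cal B}\subset\F_2^n$ as required.\\

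Choose $p_1>p$ with $2/p_1\ge2/p-\eta$. Let $C$ and $q_0$ be given by Proposition 2.1 for $p_1$ and $\eta$. Let $\lambda$ and $K$ be given by Theorem 2.2, and let $r$ be the degree of the explicit $\lambda$-expanders. Fix $q=2^b\ge q_0$. Take $\Omega\subset\F_2^b$ and the colouring $c_0$ of $\Omega^r$ from Proposition 2.1. All of this is independent of $d$.\\

Given $d$, let $n$ be the largest number of the form $rt^2$ with $(1+4j\eta)bn\le d$. The code ${\cal C}={\cal B}^b\subset(\F_2^b)^n$ has relative distance $\delta$ and index at most $q^{\eta n}$. Construction B gives a $(p,K)$-colouring of $\Omega^n$ with at most $2^{3\eta bn}$ colours. We apply Proposition 2.3 with the first curve and $l=\lceil3\eta bn\rceil+1$. For large $d$ we have $bn+jl\le d$. So we get a set $S\subset\F_2^d$ with
$$
K_p(S)\le\sqrt{2j}\,K,\qquad |S|=|\Omega|^n\ge2^{bn(2/p-2\eta)}.
$$
If $\eta$ is small enough in terms of $p$ and $\epsilon$, then $|S|\ge2^{d(2/p-\epsilon)}$ for large $d$.\\

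The elements of $S$ are numbered by $\Omega^n$. Computing an element, or testing membership, takes $2n/r$ table look-ups, one syndrome of ${\cal C}$, and $j$ powers in $\F_{2^l}$. This field is constructed deterministically in polynomial time (\cite{Shoup}). So $S$ is explicit.\\

{\bf 3.2. Cyclic groups from Reed--Solomon codes.} The digit map wastes a factor $13n$ for each digit, so now the alphabet has to grow with $n$. To keep the exhaustive search small we use Construction B three times. Put
$$
T_0(N)=e^{N^{O(1)}},\quad T_1(N)=e^{(\log N)^{O(1)}},\quad T_2(N)=e^{(\log\log N)^{O(1)}},
$$
and $T_3(N)=(\log N)^{O(1)}$.\\

{\bf Lemma 3.1.} {\em Let $i\in\{0,1,2,3\}$, $p>2$ and $0<\epsilon<2/p$. There is a constant $K_i(p,\epsilon)$ with the following property. For every fixed $R\ge1$ and all large $N$, there are a set $\Omega\subset\Z/N$ with $|\Omega|\ge N^{2/p-\epsilon}$ and a $(p,K_i(p,\epsilon))$-colouring of $\Omega^R$ with at most $N^{\epsilon R}$ numbered colours. The size of $\Omega$, a numbering of $\Omega$, membership in $\Omega$ and the colour of a point are computable in time $T_i(N)$. The implied constants may depend on $p,\epsilon,R$, but $K_i(p,\epsilon)$ does not depend on $R$.}\\

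{\bf Proof.} The case $i=0$ is Proposition 2.1. Suppose that the statement holds for some $i\le2$ and all $p,\epsilon$. Put $\eta=\epsilon/5$, and choose $p_1>p$ with $2/p_1\ge2/p-\eta$. Let $\lambda$ and $K$ be given by Theorem 2.2 with $C=K_i(p_1,\eta)$ and $\delta=\eta$. Let $r$ be the degree of the explicit $\lambda$-expanders. These numbers do not depend on $R$.\\

Given $N$, find a prime $q$ between $(\log N)^{2/\eta}$ and twice this number. Let $t$ be maximal such that $n'=rRt^2$ satisfies $q^{(1+\eta)n'}\le N$, and put $n=Rn'=r(Rt)^2$. For large $N$ we have $13n\le q^\eta$ and $q^{n'}\ge N^{1-2\eta}$.\\

The induction hypothesis, with $(p_1,\eta,r,q)$ in place of $(p,\epsilon,R,N)$, gives a set $\Omega_0\subset\F_q$ and a $(p_1,C)$-colouring of $\Omega_0^r$. Let ${\cal C}\subset\F_q^n$ be a Reed--Solomon code of codimension $\lfloor\eta n\rfloor$. Its distance is greater than $\eta n$. Construction B gives a $(p,K)$-colouring of $\Omega_0^n$ with at most $q^{3\eta n}\le N^{\epsilon R}$ colours.\\

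Since $(13nq)^{n'}\le N$, we can apply the digit map with $R$ blocks of length $n'$. It sends $\Omega_0^n$ onto a set of the form $\Omega^R$, where
$$
|\Omega|=|\Omega_0|^{n'}\ge N^{(1-2\eta)(2/p-2\eta)}\ge N^{2/p-\epsilon}.
$$
By Lemma 2.3 we may take $K_{i+1}(p,\epsilon)=2K$. Each of the required computations takes time $(\log N)^{O(1)}T_i(q)$, which is of the form $T_{i+1}(N)$. $\Box$\\

Now let $\eta>0$ be small. We use Lemma 3.1 with $i=3$, $R=1$, with $\eta$ in place of $\epsilon$, and with the modulus $N_1=\lfloor N^{1-2j^2\eta}\rfloor$. There are $L\le N^\eta$ colours. Proposition 2.3 with the second curve gives a subset of $\Z/N_1\times(\Z/jL^j)^j$. For large $N$,
$$
\big(13(j+1)\big)^{j+1}N_1(jL^j)^j\le N,
$$
so the digit map with one block sends this subset into $\Z/N$. The image $S$ is explicit and satisfies
$$
K_p(S)\le2\sqrt{2j}\,K_3(p,\eta),\qquad |S|\ge N_1^{2/p-\eta}.
$$
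For small $\eta$ and large $N$ we have $|S|\ge N^{2/p-\epsilon}$. This completes the proof of Theorem 1.1.\\

{\bf 3.3. Sets of integers.} A set $S\subset\Z$ is a $\Lambda(p)$ set if $\|f\|_p\le K\|f\|_2$ on the circle, for some $K$ and all trigonometric polynomials $f$ with spectrum in $S$. Such a set has $O(N^{2/p})$ elements in $[1,N]$ (\cite{Rudin}).\\

{\bf Proposition 3.1.} {\em For all $p>2$ and $\epsilon>0$ there is a $\Lambda(p)$ set $S$ of positive integers with $|S\cap[1,N]|\ge N^{2/p-\epsilon}$ for all large $N$, such that membership in $S$ is decidable in time polynomial in the number of digits. In particular $S$ is not a $\Lambda(p_2)$ set when $2/p_2<2/p-\epsilon$.}\\

{\bf Proof.} Let $S_i\subset[0,2^i)$ represent the set given by Theorem 1.1 for $\Z/2^i$ and $\epsilon/2$. Its $\Lambda(p)$ constant on the circle is at most $K$, as we see by applying the discrete inequality on each coset of the subgroup of order $2^i$. Put $S=\bigcup_i(2^i+S_i)$. Let $f_i$ be the part of $f$ with spectrum in $[2^i,2^{i+1})$. The Littlewood--Paley inequality gives
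$$
\|f\|_p^2\le C_p\Big\|\sum_i|f_i|^2\Big\|_{p/2}\le C_p\sum_i\|f_i\|_p^2\le C_pK^2\|f\|_2^2 .
$$
Finally $[1,N]$ contains a complete block $2^i+S_i$ with $2^i\ge N/4$. $\Box$\\

{\bf 3.4. Euclidean subspaces of $\ell_p^N$.} The characters in Example 3.1 take the values $\pm1$. So for fixed $p>2$ and $\epsilon>0$, and all large $m$, we get an explicit $N\times m$ sign matrix with $N\le m^{p/2+\epsilon}$ which embeds $\ell_2^m$ into $\ell_p^N$. Its distortion is bounded in terms of $p$ and $\epsilon$.

\section{Partial Fourier RIP matrices of linear order}

Let ${\bf U}$ be the unitary $N\times N$ Fourier matrix of $\Z/N$ or of $\F_2^d$. In the second case it is the normalized Hadamard matrix.\\

{\bf Theorem 4.1.} {\em For all $\epsilon,\delta\in(0,1)$ there is $c>0$ with the following property. One can delete an explicit set of at least $N^{1-\epsilon}$ rows from ${\bf U}$ so that the remaining matrix ${\bf \Phi}$ satisfies the RIP of order $\lfloor cN\rfloor$ with constant $\delta$.}\\

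{\bf Proof.} Define $p$ by $2/p=1-\epsilon/2$. Take $S$ and $K$ from Theorem 1.1 for $p$ and $\epsilon/2$, and delete the rows indexed by $S$. Let ${\bf x}$ have at most $k$ non-zero coordinates, and regard it as a function on $G$. By (\ref{dual}) and H\"older's inequality,
$$
\sum_{\xi\in S}|\hat{\bf x}(\xi)|^2\le K^2\|{\bf x}\|_{p'}^2\le K^2(k/N)^{\epsilon/2}\|{\bf x}\|_2^2 .
$$
By Parseval's identity, $\delta_k\le K^2(k/N)^{\epsilon/2}$. We take $c=(\delta/K^2)^{2/\epsilon}$. $\Box$\\

When $\delta_{2k}<1/3$, $\ell_1$ minimization recovers every $k$-sparse vector (\cite{FR}, Theorem 6.9). Thus every signal with at most a fixed small proportion of non-zero coordinates is recovered even though the frequencies in $S$ are not observed. Equivalently, a signal with spectrum in $S$ is recovered after such a proportion of its samples has been corrupted arbitrarily.\\

For a matrix with at most $N-N^{1-\epsilon}$ rows, the Welch bound shows that coherence cannot certify an order above $1+N^{(1+\epsilon)/2}$. The classical $\Lambda(4)$ sets give linear order, but allow only about $\sqrt N$ rows to be deleted.\\

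{\bf Remark 4.1.} These matrices compress only slightly, since $m/N\to1$. Theorem 4.1 does not improve the results of \cite{BDFKK,KM}, which concern $m/N\to0$. Explicit almost Euclidean subspaces of $\ell_1^N$ of dimension $N^{1-o(1)}$ were constructed by P. Indyk \cite{Indyk}. What is new in Theorem 4.1 is that the kernel is spanned by characters, so that the measurements are Fourier samples.

\section{Asymptotic bounds}

The following standard arguments show that the exponent $2/p$ in Theorem 1.1 cannot be increased. They also show that, for Hadamard matrices, $N^{1-\epsilon}$ in Theorem 4.1 cannot be replaced by $N^{1-o(1)}$ with a fixed $c$.\\

{\bf Proposition 5.1.} {\em 1) Every $S\subset\Gamma$ satisfies $|S|\le K_p(S)^2N^{2/p}$.\\
2) Let $1\le j\le d$ and $N=2^d$. If the Hadamard matrix with the rows in $S$ deleted satisfies the RIP of order $2^{-j}N$ with a constant less than $1$, then $|S|\le2N^{1-2^{-j}}$.}\\

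{\bf Proof.} 1) The function $f=\sum_{\xi\in S}\xi$ has $\|f\|_2=|S|^{1/2}$ and $\|f\|_p\ge N^{-1/p}f(0)=N^{-1/p}|S|$.\\

2) The set $S$ contains no affine subspace of dimension $j$. Otherwise the sum of the characters in this subspace would be a kernel vector with $2^{-j}N$ non-zero coordinates. Put $\alpha=|S|/N$. By repeated use of the Cauchy--Schwarz inequality, there are at least $\alpha^{2^j}N^{j+1}$ tuples $(\xi,a_1,\dots,a_j)$ with $\xi+{\rm span}(a_1,\dots,a_j)\subset S$. In each of them the $a_i$ are linearly dependent, so there are at most $2^jN^j$ of them. Hence $\alpha^{2^j}\le2^j/N$. $\Box$\\

{\bf Remark 5.1.} The dependence of $K$ on $\epsilon$ cannot be removed from our construction. By the box theorem of P. Erd\H{o}s \cite{Erdos}, a subset of $\Omega^n$ with $|\Omega|^{(1-o(1))n}$ elements contains a product of $j$ two-element sets, on disjoint groups of coordinates, with $j\to\infty$. The $\Lambda(p)$ constant of such a product grows exponentially with $j$. So explicit sets of the endpoint size $N^{2/p}$ will need a construction which is not dense in a long product.

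\section{Summary}

We have proved that the $\Lambda(p)$ property of a subset of a code on an expander graph follows from the $\Lambda(p_1)$ property of its projections at the vertices, for $p_1>p$, with a constant which does not depend on the length. With algebraic geometry codes and Reed--Solomon codes this gives, for all fixed $p>2$ and $\epsilon>0$, explicit sets of $N^{2/p-\epsilon}$ frequencies with bounded $\Lambda(p)$ constants in $\F_2^d$, in $\Z/N$ and in the integers. It also gives explicit partial Fourier matrices which omit $N^{1-\epsilon}$ rows and satisfy the RIP of linear order. The explicit construction of sets of the endpoint size $N^{2/p}$, for $p$ not an even integer, remains open.

\begin{thebibliography}{99}

\bibitem{BC} R. C. Bose and S. Chowla, Theorems in the additive theory of numbers, Comment. Math. Helv., Vol. 37 (1962/63), 141--147.
\bibitem{Bourgain} J. Bourgain, Bounded orthogonal systems and the $\Lambda(p)$-set problem, Acta Math., Vol. 162 (1989), 227--245.
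\bibitem{Survey} J. Bourgain, $\Lambda_p$-sets in analysis: results, problems and related aspects, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 195--232.
\bibitem{BD} J. Bourgain and C. Demeter, The proof of the $l^2$ decoupling conjecture, Ann. of Math., Vol. 182 (2015), 351--389.
\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J., Vol. 159 (2011), 145--185.
\bibitem{CT} E. J. Cand\`es and T. Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, IEEE Trans. Inform. Theory, Vol. 52 (2006), 5406--5425.
\bibitem{Chen} H. Chen, Explicit RIP matrices in compressed sensing from algebraic geometry, arXiv:1505.07490, 2015.
\bibitem{DeVore} R. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity, Vol. 23 (2007), 918--925.
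\bibitem{Erdos} P. Erd\H{o}s, On extremal problems of graphs and generalized graphs, Israel J. Math., Vol. 2 (1964), 183--190.
\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GS} A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, J. Number Theory, Vol. 61 (1996), 248--273.
\bibitem{HW} B. Hemenway and M. Wootters, Linear-time list recovery of high-rate expander codes, Inform. and Comput., Vol. 261 (2018), 202--218.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc., Vol. 43 (2006), 439--561.
\bibitem{Indyk} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, Proc. 39th ACM Symposium on Theory of Computing, 2007, 615--620.
\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475, 2026.
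\bibitem{LW} I. {\L}aba and H. Wang, Decoupling and near-optimal restriction estimates for Cantor sets, Int. Math. Res. Not., 2018, no. 9, 2944--2966.
\bibitem{LG} S. Li, F. Gao, G. Ge and S. Zhang, Deterministic construction of compressed sensing matrices via algebraic curves, IEEE Trans. Inform. Theory, Vol. 58 (2012), 5035--5041.
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math., Vol. 61 (2008), 1025--1045.
\bibitem{Rudin} W. Rudin, Trigonometric series with gaps, J. Math. Mech., Vol. 9 (1960), 203--227.
\bibitem{Shoup} V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Math. Comp., Vol. 54 (1990), 435--447.
\bibitem{Shum} K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth and V. Deolalikar, A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound, IEEE Trans. Inform. Theory, Vol. 47 (2001), 2225--2241.
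\bibitem{SS} M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inform. Theory, Vol. 42 (1996), 1710--1722.
\bibitem{Talagrand} M. Talagrand, Sections of smooth convex bodies via majorizing measures, Acta Math., Vol. 175 (1995), 273--300.

\end{thebibliography}

\end{document}
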